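# How Many Magnetic Potentials Does a Walk Profile Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The walk profile of a directed graph counts walks between two nodes by length and by number of forward edges. Huang, Wang and Li showed that Magnetic Laplacian positional encodings (PEs) with about $L/2$ potentials determine all walk profiles of length at most $L$. Fewer potentials have since been observed to work on many networks, but without a worst-case guarantee. We determine the best possible error for every number of potentials. With $Q$ potentials, the optimal worst-case $\ell_1$ error of the normalized length-$L$ profile is, up to absolute constants, the probability that an $L$-step simple random walk on $\mathbb Z$ ends at distance at least $2Q$ from its start. Consequently, $\lceil\sqrt{(L/2)\ln(4e/\varepsilon)}\rceil$ fixed potentials give error $\varepsilon$ on every directed graph, through an explicit and stable decoder. This count is asymptotically optimal, leading constant included, when $1\ll\ln(1/\varepsilon)\ll L$. The lower bound applies to arbitrary potentials and arbitrary decoders. We also settle exact recovery: weighted graphs need precisely $\lfloor L/2\rfloor+1$ potentials, while for unweighted graphs we characterize all sufficient sets, some of which have one element.

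## 1 Introduction

Positional encodings tell a graph neural network or a graph transformer how two nodes are situated relative to each other. On a directed graph, this relation involves edges of both orientations, as in common successors or feed-forward loops. Huang, Wang and Li (2025) captured such relations by the *walk profile* $\Phi_{u,v}(\ell,k)$, the number of length-$\ell$ walks from $u$ to $v$ that follow $k$ edges forward and $\ell-k$ edges backward. Their main theorem recovers all profiles of length at most $L$ from Magnetic Laplacian PEs with $\lceil L/2\rceil+1$ potentials. Huang, Gleich and Li (2025) lowered the count to $\lfloor L/2\rfloor+1$.

Each potential costs one eigendecomposition and one block of input features, so the count matters. Both theorems invert a Fourier system, and they give no guarantee once that system is underdetermined. Counting equations does not prove a lower bound either. A PE contains the whole spectrum and entries of all matrix powers, and a decoder may use them nonlinearly.

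This work determines the trade-off between potentials and accuracy. Let $S_\ell$ be a sum of $\ell$ independent uniform signs, and put
$$\tau_\ell(x)=\Pr(|S_\ell|\ge x).$$
Our contributions are as follows.

- **A guarantee for every number of potentials.** With $Q$ evenly spaced potentials, the normalized length-$\ell$ profile can be decoded with $\ell_1$ error at most $2e\,\tau_\ell(2Q)$ on every graph. A similar $\ell_2$ bound holds for arbitrary potentials (Theorem 4.2). The earlier theorems are the case in which the tail probability vanishes. At fixed accuracy, the count falls **from linear in $L$ to $O(\sqrt L)$**.
- **A matching lower bound.** For every choice of $Q$ potentials, every decoder has worst-case error at least $c\,\tau_\ell(2Q)$, where $c>0$ is absolute (Theorem 4.1). The bound persists on unweighted graphs if the PEs carry any positive numerical error.
- **A criterion for exact recovery on unweighted graphs.** With exact arithmetic, a set of potentials suffices if and only if its phases are not all roots of a nonzero integer polynomial of degree at most $L$ (Theorem 4.4).

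## 2 Related Works

**Magnetic PEs and walk profiles.** Geisler et al. (2023) used Magnetic Laplacian eigenvectors as PEs. The multi-potential version, and the Fourier relation (1) below, are due to Huang, Wang and Li (2025). The closest later work is Huang, Gleich and Li (2025). Besides the count $\lfloor L/2\rfloor+1$, they found experimentally that a few low frequencies often reconstruct the profile well. They related this to the decay of the magnetic spectral radius and reported poor compression on tree-like program graphs. Our potentials are spread over the whole frequency range, and our bound, which is additive where their error measure is relative, needs no spectral assumption. Xie and Wang (2026) recover walk profiles from Krylov approximations, again with $\lfloor L/2\rfloor+1$ potentials. We know of no earlier worst-case $\ell_1$ guarantee with $o(L)$ potentials, and of no lower bound for general multi-potential decoders.

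**Random walk estimates.** The Chebyshev expansion (2) is Carne's (1985) route to the Gaussian bound of Varopoulos (1985). Its truncation is a standard approximation of $x^\ell$ (Sachdeva and Vishnoi, 2014). Gaussian tails for antisymmetric functionals of reversible processes also follow from forward and backward martingales (Lyons and Zheng, 1988). We need an operator bound with the exact binomial tail. To get it, we combine Carne's expansion with the Fejér kernel argument behind Pólya's criterion, and with a known passage from convex comparison to log-concave tails (see Bentkus, 2004).

**Interference and integer signals.** Our hard graphs use destructive interference between parallel paths, as in Aharonov–Bohm cages (Vidal et al., 1998), and a reflection in the spirit of Godsil and McKay (1982). Levinson and Markel (2021) used cyclotomic polynomials to recover binary signals from very few Fourier coefficients. The sufficiency half of Theorem 4.4 is the same idea.

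## 3 Preliminaries

**Basic notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\dagger$ for the conjugate transpose, $\mathbf e_u$ for a standard basis vector, and $x_+=\max(x,0)$. For a Laurent polynomial $p$, the norm $\|p\|_1$ is the sum of the absolute values of its coefficients.

**Directed graphs.** A graph is given by a nonnegative matrix $A\in\mathbb R^{n\times n}$ and has no isolated nodes. It is *unweighted* if $A\in\{0,1\}^{n\times n}$. Put $d_u=\sum_v(A_{u,v}+A_{v,u})$, $D=\operatorname{diag}(d_u)$ and $B=D^{-1/2}AD^{-1/2}$.

**Magnetic Laplacian PE.** For a potential $q\in\mathbb R$, define
$$A_q=e^{2\pi iq}A+e^{-2\pi iq}A^\top,\qquad H(\theta)=e^{i\theta}B+e^{-i\theta}B^\top,\qquad L_q=I-H(2\pi q).$$
This is the convention used in the proofs of both earlier recovery theorems. The matrix $H(\theta)$ is Hermitian, and $\|H(\theta)\|\le1$ because
$$|x^\dagger H(\theta)x|\le\sum_{u,v}A_{u,v}\big(|x_u|^2/d_u+|x_v|^2/d_v\big)=\|x\|^2 .$$
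Given $L_q=V\operatorname{diag}(\lambda)V^\dagger$, let $z_u$ be row $u$ of $V$. For $\vec q=(q_1,\dots,q_Q)$, the *PE of the pair $(u,v)$* is the list of the $Q$ triples $(\lambda,z_u,z_v)$. It determines $[f(H(2\pi q_j))]_{u,v}$ for every polynomial $f$. We write
$$\zeta_j=e^{4\pi iq_j},\qquad Z(\vec q)=\{\zeta_j,\bar\zeta_j:1\le j\le Q\},\qquad N(\vec q)=|Z(\vec q)|\le2Q.$$

**Walk profiles.** The walk profile and its normalized version are the matrices defined by
$$(\zeta A+A^\top)^\ell=\sum_{k=0}^\ell\Phi(\ell,k)\zeta^k,\qquad(\zeta B+B^\top)^\ell=\sum_{k=0}^\ell\hat\Phi(\ell,k)\zeta^k.$$
Hence
$$H(\theta)^\ell=\sum_{k=0}^\ell\hat\Phi(\ell,k)\,e^{i(2k-\ell)\theta}.\tag{1}$$
The *bidirectional random walk* follows an incident edge of either orientation, with probability proportional to its weight. Started at $u$, it is at $v$ after $\ell$ steps, $k$ of them forward, with probability $\sqrt{d_v/d_u}\,\hat\Phi_{u,v}(\ell,k)$.

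**Chebyshev expansion.** Let $T_m(\cos t)=\cos mt$. Since $\cos^\ell t=\mathbb E\cos(S_\ell t)$,
$$x^\ell=\sum_{m=0}^\ell\Pr(|S_\ell|=m)\,T_m(x).\tag{2}$$
If $H$ is Hermitian and $\|H\|\le1$, then $\|T_m(H)\|\le1$.

## 4 How Many Potentials Does a Walk Profile Need?

We first define a quantitative notion of expressivity. We then bound it from below and from above, and finally treat exact recovery on unweighted graphs. Full proofs are in Appendix A.

### 4.1 Decoding Error: A Quantitative Measure of Expressivity

**Definition 4.1 (Decoding error).** A *decoder* is any function that maps the PE of a pair $(u,v)$ to a vector $(\Psi_{u,v}(\ell,k))_{0\le k\le\ell}$. Its error on that pair is
$$E_{u,v}=\sum_{k=0}^\ell\big|\Psi_{u,v}(\ell,k)-\hat\Phi_{u,v}(\ell,k)\big|.$$
The *decoding error* $\mathcal E_\ell(\vec q)$ is the infimum over decoders of the supremum of $E_{u,v}$ over all graphs, pairs and choices of eigendecompositions.

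Eigenvectors are not unique, so a decoder must handle every valid choice. We make no assumption of continuity or efficiency. The next definition models the backward error of a numerical eigensolver.

**Definition 4.2 (Inexact PE).** A PE is *$\delta$-accurate* if its $j$-th triple comes from a Hermitian matrix within operator distance $\delta$ of $L_{q_j}$, for every $j$.

### 4.2 The Limitations of Few Potentials

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every $\ell\ge2$ and every $\vec q\in\mathbb R^Q$,*
$$\mathcal E_\ell(\vec q)\ \ge\ c\,\tau_\ell(N(\vec q))\ \ge\ c\,\tau_\ell(2Q).$$
*For every $\delta>0$, the same bound holds for the worst-case error of any decoder over $\delta$-accurate PEs of unweighted graphs.*

*Proof sketch.* Choose a real polynomial $p$ of degree $M\ge N(\vec q)$ that vanishes on $Z(\vec q)$. Join nodes $u,u^*$ to nodes $v,v^*$ by paths of length $M$. A positive coefficient $p_k$ gives paths with $k$ forward edges from $u$ to $v$ and from $u^*$ to $v^*$. A negative coefficient gives the two crossed paths. At each chosen potential, a reflection commutes with the Laplacian, fixes $u$ and swaps $v$ with $v^*$. So $(u,v)$ and $(u,v^*)$ share a PE.

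It remains to separate their profiles. We attach leaves that keep the random walk near each of the four nodes for about $(\ell/M)^2$ steps. Walks that traverse exactly one path then create a difference of order $\tau_\ell(M)$, which the other walks cannot cancel. ∎

**Remark 4.1.** The hard graphs are connected and have no loops or antiparallel edges. They satisfy $d_u=d_v=d_{v^*}$, so the bound also applies to random walk probabilities, even if the decoder is told the two degrees. When $N(\vec q)\le\ell$, the construction with $M=\ell$ has a directed path of length $\ell$ from $u$ to $v$, and none of length at most $\ell$ from $u$ to $v^*$. On weighted graphs, $Q\le\ell/2$ potentials therefore cannot even decide whether a directed distance is at most $\ell$.

### 4.3 Magnetic Laplacian with $O(\sqrt L)$ Potentials

The lower bound is attained, up to a constant, by the potentials and decoder
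$$q_j=\frac{2j-1}{8Q},\qquad
\Psi_{u,v}(\ell,k)=\begin{cases}\dfrac1Q\displaystyle\sum_{j=1}^Q\operatorname{Re}\Big(e^{-2\pi iq_j(2k-\ell)}\big[(I-L_{q_j})^\ell\big]_{u,v}\Big),&|2k-\ell|<2Q,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{3}$$
The potentials depend on neither the graph nor $\ell$, and the decoder does not depend on the choice of eigenbasis.

**Theorem 4.2.** *Let $\ell,Q\ge1$.*

*(a) For every $\vec q\in\mathbb R^Q$ there is a decoder such that, for every graph and every node $u$,*
$$\Big(\sum_{v}\sum_k\big|\Psi_{u,v}(\ell,k)-\hat\Phi_{u,v}(\ell,k)\big|^2\Big)^{1/2}\le\tau_\ell(N(\vec q)).$$

*(b) For the potentials and decoder in (3), the error matrix $E=(E_{u,v})$ of every graph satisfies*
$$\max_{u,v}E_{u,v}\le\|E\|\le2e\,\tau_\ell(2Q)\le4e\exp(-2Q^2/\ell).$$

*(c) If (3) is evaluated on a $\delta$-accurate PE, each $E_{u,v}$ increases by at most $\sqrt{2Q}\,\big((1+\delta)^\ell-1\big)$.*

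*Proof sketch.* Up to a known phase, an entry of $T_m(H(\theta))$ is a real polynomial of degree at most $m$ in $e^{2i\theta}$. The PE therefore determines every term of (2) with $m<N(\vec q)$. The remaining terms have total weight $\tau_\ell(N(\vec q))$, which gives (a).

For (b), the decoder confuses only those indices $k$ that agree modulo $2Q$. Its error is at most twice the mass of the profile outside the window $|2k-\ell|<2Q$. We show that on every graph the imbalance $2k-\ell$ is dominated by $S_\ell$ against nonnegative even convex test functions. This bounds that mass by $e\,\tau_\ell(2Q)$. Part (c) follows from orthogonality of the Fourier vectors. ∎

Part (a) contains the theorem of Huang, Wang and Li. Indeed, $\lceil L/2\rceil+1$ distinct potentials in $[0,\frac14)$ have $N(\vec q)>L$, so the error vanishes for $\ell\le L$.

**Remark 4.2.** Individual entries of $\hat\Phi$ may be tiny on a large graph, but the operator bound also controls their sum. With $\pi_u=d_u/\sum_wd_w$,
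$$\sum_u\pi_u\sum_v\sqrt{d_v/d_u}\,E_{u,v}=\sum_{u,v}\sqrt{\pi_u}\,E_{u,v}\sqrt{\pi_v}\le2e\,\tau_\ell(2Q).$$
Given the degrees, we thus recover the joint law of the start, the end and the number of forward steps of the stationary walk, with $\ell_1$ error independent of $n$.

The proof uses only that $B$ is nonnegative and $\|H(\theta)\|\le1$. It therefore also applies to $B=A/\rho$, where $\rho=\|A+A^\top\|$. Given $\rho$, the PEs of $A_q$ yield the raw counts $\Phi$, with the bounds in (a) and (b) multiplied by $\rho^\ell$.

Let $Q^*(L,\varepsilon)$ be the least $Q$ for which some $\vec q\in\mathbb R^Q$ has $\mathcal E_\ell(\vec q)\le\varepsilon$ for all $\ell\le L$.

**Corollary 4.3.** *For all $L\ge2$ and $Q\ge1$,*
$$c\,\tau_L(2Q)\le\inf_{\vec q\in\mathbb R^Q}\mathcal E_L(\vec q)\le2e\,\tau_L(2Q).$$
*Moreover:*

1. *$Q^*(L,0)=\lfloor L/2\rfloor+1$.*
2. *$Q^*(L,\varepsilon)=\Theta\big(\min\{L,\sqrt{L\ln(1/\varepsilon)}\}\big)$, uniformly over $L\ge2$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is absolute.*
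3. *If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(L)$, then $Q^*(L,\varepsilon)=(1+o(1))\sqrt{(L/2)\ln(1/\varepsilon)}$.*

For example, at $L=50$, $200$ and $1000$, Theorem 4.2(b) guarantees error $0.01$ with $14$, $27$ and $60$ potentials. The earlier theorems use $26$, $101$ and $501$.

**Limitations.** The guarantee is additive, so it does not resolve exponentially small entries, such as those that can encode long directed distances. Remark 4.1 shows that this is unavoidable on weighted graphs. As in the earlier theorems, all eigenvectors are used and the potentials are fixed in advance. The constants $c$ and $\varepsilon_0$ from our proof are very small, and we have not optimized them.

### 4.4 Exact Recovery on Unweighted Graphs

Theorem 4.1 uses either real weights or inexact PEs. Without both, the answer depends on the arithmetic of the potentials. Since the target is now the integer profile $\Phi$, we take PEs of $A_q$, as Huang, Wang and Li do in their proofs.

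**Theorem 4.4.** *Let $L\ge2$. The exact PEs of $A_{q_1},\dots,A_{q_Q}$ determine $\Phi_{u,v}(\ell,k)$ for all $k\le\ell\le L$ on all unweighted graphs if and only if no nonzero integer polynomial of degree at most $L$ vanishes at all of $\zeta_1,\dots,\zeta_Q$.*

*In particular, the single potential $q=1/(2r)$ suffices for any prime $r\ge L+2$, and $q=1/(4\pi)$ suffices for all $L$ at once.*

**Remark 4.3.** Normalized profiles of unweighted graphs have algebraic entries, so by the same argument the PE of $L_{1/(4\pi)}$ determines them. The condition $\delta>0$ in the second part of Theorem 4.1 is therefore necessary.

## 5 Conclusion

The accuracy with which $Q$ magnetic potentials express a normalized length-$L$ walk profile is governed by one binomial tail, $\Pr(|S_L|\ge2Q)$. The known threshold near $L/2$ is the point at which this tail vanishes. The tail is already small when $Q$ is a large multiple of $\sqrt L$, and a windowed Fourier sum attains it up to a constant factor. Whether similar guarantees hold when only a few eigenvectors are kept remains open.

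## A Deferred Proofs

### A.1 Proof of Theorem 4.1

We first record a crude lower bound on the binomial tail.

**Lemma A.1.** *For $0\le x\le\ell$, we have $\tau_\ell(x)\ge2^{-15}e^{-4x^2/\ell}$.*

*Proof.* The bound $\tau_\ell(x)\ge2^{-\ell}$ settles the cases $\ell<16$ and $x>\ell/2$. Otherwise, use the entropy estimate $\binom\ell k\ge(2\ell)^{-1/2}e^{\ell\operatorname{Ent}(k/\ell)}$ (Ash, 1965, Lemma 4.7.1), where $\operatorname{Ent}$ is binary entropy in nats. Since $\ln2-\operatorname{Ent}(\frac{1+y}2)\le y^2$, it gives
$$\Pr(S_\ell=m)\ge(2\ell)^{-1/2}e^{-m^2/\ell}\qquad(0\le m\le\ell,\ m\equiv\ell\bmod2).$$
The interval $[x,x+2\sqrt\ell]\subset[0,\ell]$ contains at least $\sqrt\ell/2$ such $m$, each with $m^2\le2x^2+8\ell$. Finally, $e^{-8}/(2\sqrt2)>2^{-15}$. ∎

**Bridge graphs.** Fix integers $M\ge2$ and $h\ge1$, a scale $s>0$, and numbers $a_k,b_k\ge0$ for $0\le k\le M$ with $\sum_k(a_k+b_k)=1$. Put
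$$p(\zeta)=\sum_k(a_k-b_k)\zeta^k.$$
A *bridge* of type $k$ and weight $\omega$ from $x$ to $y$ is a path with its own $M-1$ inner nodes and $M$ edges of weight $\omega$. Its first $k$ edges point towards $y$, and the others point towards $x$.

A *bridge graph* has left hubs $u,u^*$, right hubs $v,v^*$, and the following edges.

- *Straight* bridges run from $u$ to $v$ and from $u^*$ to $v^*$. For each of these two pairs, the bridges of type $k$ have total weight $sa_k$.
- *Crossed* bridges run from $u$ to $v^*$ and from $u^*$ to $v$. For each of these two pairs, the bridges of type $k$ have total weight $sb_k$.
- Each hub points to its own leaves, with total weight $sh$. The four sets of leaves are copies of one another.

Every hub has degree $d=(1+h)s$. If the $a_k$ and $b_k$ are rational, we may take $s$ to be a common denominator and give all bridges and leaf edges weight $1$. The graph is then unweighted.

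**Lemma A.2 (Indistinguishability).** *For every bridge graph and every $\theta$, there is a unitary $U$ with*
$$U\mathbf e_u=\mathbf e_u,\qquad U\mathbf e_v=\mathbf e_{v^*},\qquad\|U^\dagger H(\theta)U-H(\theta)\|\le2|p(e^{2i\theta})|.$$
*If the graph is unweighted, $U$ commutes with $D$.*

*Proof.* Conjugate $H=H(\theta)$ by a diagonal unitary, equal to $1$ on hubs and leaves, so that the first $M-1$ edges of each bridge have positive entries. The last edge of a type-$k$ bridge then carries the phase $e^{i(2k-M)\theta}$. It suffices to prove the lemma for this conjugated matrix.

Let $\mathcal P$ be the set of bridges, and identify the span of the inner nodes with $\mathbb C^{M-1}\otimes\mathbb C^{\mathcal P}$. An inner node on a bridge of weight $\omega$ has degree $2\omega$. The inner block of $H$ is therefore $J\otimes I$, where $J$ is half the adjacency matrix of a path.

The inner part of column $x$ is $\mathbf e_1\otimes\xi_x$ for a left hub and $\mathbf e_{M-1}\otimes\xi_x$ for a right hub. The vector $\xi_x$ is supported on the bridges at $x$. Its entries are $\sqrt{\omega/(2d)}$, multiplied by $e^{i(2k-M)\theta}$ if $x$ is a right hub.

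Put $\xi=\xi_v-\xi_{v^*}$ and $W=I-2\xi\xi^\dagger/\|\xi\|^2$. The vectors $\xi_v$ and $\xi_{v^*}$ are orthogonal, each of squared norm $s/(2d)$, so $W$ swaps them. For $x\in\{u,u^*\}$ we have $|\xi^\dagger\xi_x|=s|p(e^{2i\theta})|/(2d)$, and hence
$$\|W\xi_x-\xi_x\|=\frac{2|\xi^\dagger\xi_x|}{\|\xi\|}=\sqrt{s/d}\;|p(e^{2i\theta})|\le|p(e^{2i\theta})|.$$

Let $U$ act as $I\otimes W$ on the inner nodes, swap $v$ and its leaves with $v^*$ and its leaves, and fix all other nodes. Then $U^\dagger HU-H$ consists of the two columns $\mathbf e_1\otimes(W\xi_x-\xi_x)$, for $x\in\{u,u^*\}$, and their adjoint rows. Its Frobenius norm is at most $2|p(e^{2i\theta})|$. In the unweighted case all inner nodes have degree $2$, so $UD=DU$. ∎

If $L_q=V\Lambda V^\dagger$, then $U^\dagger L_qU=(U^\dagger V)\Lambda(U^\dagger V)^\dagger$. Rows $u,v$ of $U^\dagger V$ are rows $u,v^*$ of $V$. Applying the lemma at each potential gives:

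$(\ast)$ *An exact PE of $(u,v^*)$ is also a $\delta$-accurate PE of $(u,v)$, with $\delta=2\max_j|p(\zeta_j)|$.*

**Lemma A.3 (Separation).** *Suppose that $M\equiv\ell\pmod2$, $\sqrt{2\ell}\le M\le\ell$, $h=\lfloor\ell/M\rfloor$ and $\|p\|_1=\eta:=2^{-8}$. Then*
$$\Delta:=\sum_k\big|\hat\Phi_{u,v}(\ell,k)-\hat\Phi_{u,v^*}(\ell,k)\big|\ge2^{-24}\tau_\ell(M).$$

*Proof.* **Step 1: reduction to a path.** Give the left leaves level $-1$, the left hubs level $0$, the inner nodes levels $1,\dots,M-1$, the right hubs level $M$, and the right leaves level $M+1$. The level $Y_t$ of the bidirectional walk from $u$ is the random walk on a path with edge weights $h,1,\dots,1,h$. Given $Y$, a fresh bridge is chosen, with probability proportional to its weight, whenever the walk steps from a hub to an inner node.

Between consecutive visits to hubs, the walk either returns to the same hub or *traverses* a bridge. A return uses equally many forward and backward steps. A traversal uses a straight bridge of type $k$ with probability $a_k$, and a crossed one with probability $b_k$. It changes the number of forward minus backward steps by $2k-M$ from left to right, and by $M-2k$ from right to left. A walk ending at level $M$ ends at $v$ exactly when it has made an even number of crossed traversals.

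Let $f_j$ be the probability that $Y_\ell=M$ after exactly $j$ traversals, and put $F(y)=y^{-M}p(y^2)$. All hubs have the same degree, so
$$\sum_k\big(\hat\Phi_{u,v}(\ell,k)-\hat\Phi_{u,v^*}(\ell,k)\big)y^{2k-\ell}=\sum_{j\text{ odd}}f_j\,F(y)^{(j+1)/2}F(1/y)^{(j-1)/2}.$$
Since $\|\cdot\|_1$ is submultiplicative, $\Delta\ge\eta f_1-\eta^3\sum_jf_j$.

Let $K$ be the symmetrically normalized adjacency matrix of the weighted path. Then $\sum_jf_j=[K^\ell]_{0,M}$, and $[T_m(K)]_{0,M}=0$ for $m<M$. By (2), $\sum_jf_j\le\tau_\ell(M)$. It therefore suffices to prove
$$f_1\ge2^{-15}\tau_\ell(M).\tag{4}$$

Let $r(t)$ be the probability that $Y_t=0$ and $Y$ has not yet visited $M$. Let $\beta(t)$ be the probability that $Y_t=M$ and $0<Y_{t'}<M$ for all $0<t'<t$. Split the walk at the start and end of its only traversal. By the symmetry of the path,
$$f_1=\sum_{t_1,t_2\ge0}r(2t_1)\,\beta(\ell-2t_1-2t_2)\,r(2t_2),\tag{5}$$
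where $\beta(t)=0$ for $t<M$. Put $R=\ell/M$, so that $1\le R\le M/2$ and $R^2\le\ell/2$. We keep only the terms with $t_1,t_2\le R^2/16$. There are at least $(R^2/16)^2$ of them.

**Step 2: returns.** Let $P$ be the transition matrix of $Y$ killed at $M$. It is reversible with respect to $\mu_{-1}=h$, $\mu_0=h+1$, and $\mu_x=2$ for $0<x<M$. Define $\varphi(-1)=1$ and $\varphi(x)=(1-x/h)_+$ for $x\ge0$, and note that $\varphi(M)=0$.

We have $P\varphi(-1)=1$, and $P\varphi(x)\ge\varphi(x)$ for $0<x<M$ by convexity. Also $P\varphi(0)=\kappa:=1-\frac1{h(h+1)}$. Thus $P\varphi\ge\kappa\varphi$. Moreover,
$$\sum_x\mu_x\varphi(x)^2\le\sum_x\mu_x\varphi(x)=3h.$$
Cauchy–Schwarz and reversibility give
$$\kappa^{2t}\le\big(P^t\varphi(0)\big)^2\le3h\sum_x\frac{P^t(0,x)^2}{\mu_x}=\frac{3h}{h+1}\,r(2t).$$
Since $h(h+1)\ge R^2/2$, we have $\kappa^{2t}\ge1-4t/R^2\ge\frac34$ for $t\le R^2/16$. Hence $r(2t)\ge\frac14$ in this range.

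**Step 3: the traversal.** Let $M\le t\le\ell$ with $t\equiv M\pmod 2$. After its first step, a traversal is a simple random walk from $1$ that avoids $0$ and first hits $M$ at time $t-1$. Among paths from $1$ with this hitting time, those that touch $0$ inject, by reflecting the initial segment, into paths from $-1$ with the same hitting time.

By the hitting time theorem, a simple random walk from $0$ first hits $m\ge1$ at time $t'$ with probability $\frac m{t'}\Pr(S_{t'}=m)$. Using $\Pr(S_{t-1}=M\mp1)=\frac{t\pm M}t\Pr(S_t=M)$, we get
$$\begin{aligned}(1+h)\beta(t)&\ge\frac{M-1}{t-1}\Pr(S_{t-1}=M-1)-\frac{M+1}{t-1}\Pr(S_{t-1}=M+1)\\&=\frac{2(M^2-t)}{t(t-1)}\Pr(S_t=M).\end{aligned}$$
As $M^2\ge2t$ and $1+h\le2R$, it follows that $\beta(t)\ge\Pr(S_t=M)/(2R^3)$.

Now let $t=\ell-2t_1-2t_2$ come from a retained term. If $t<\ell$, then $R\ge4$ and $t\ge\ell-R^2/4\ge7\ell/8>M$. For $t<t'\le\ell$ of the same parity as $t$,
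$$\frac{\Pr(S_{t'-2}=M)}{\Pr(S_{t'}=M)}=\frac{t'^2-M^2}{t'(t'-1)}\ge1-\frac2{R^2}.$$
There are at most $R^2/8$ such factors, so $\Pr(S_t=M)\ge\frac34\Pr(S_\ell=M)$. This also holds for $t=\ell$.

**Step 4: summation.** Substituting these bounds in (5),
$$f_1\ge\Big(\frac{R^2}{16}\Big)^2\cdot\frac1{16}\cdot\frac3{8R^3}\Pr(S_\ell=M)=\frac{3R}{2^{15}}\Pr(S_\ell=M).$$
For $M\le m\le\ell$ with $m\equiv\ell\pmod 2$,
$$\frac{\Pr(S_\ell=m+2)}{\Pr(S_\ell=m)}=\frac{\ell-m}{\ell+m+2}\le1-\frac1R.$$
Hence $\tau_\ell(M)\le2R\Pr(S_\ell=M)$, which proves (4). ∎

*Proof of Theorem 4.1.* Put $N=N(\vec q)$. We may assume $N\le\ell$, since otherwise $\tau_\ell(N)=0$. Let $M$ be the least integer with $M\equiv\ell\pmod2$ and $M\ge\max\{N,\sqrt{2\ell}\}$. Then $2\le M\le\ell$. Set
$$p(\zeta)=\sum_kp_k\zeta^k=\gamma\,\zeta^{M-N}\prod_{z\in Z(\vec q)}(\zeta-z),$$
with $\gamma>0$ chosen so that $\|p\|_1=\eta$. The coefficients are real because $Z(\vec q)$ is closed under conjugation. Take a bridge graph with $h=\lfloor\ell/M\rfloor$ and
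$$a_k=(p_k)_++\tfrac{1-\eta}2\mathbf 1_{k=0},\qquad b_k=(-p_k)_++\tfrac{1-\eta}2\mathbf 1_{k=0}.$$
By $(\ast)$, the pairs $(u,v)$ and $(u,v^*)$ share an exact PE. By Lemma A.3, any decoder has error at least $2^{-25}\tau_\ell(M)$ on one of them. Lemma A.1 gives
$$\tau_\ell(M)=\min\{\tau_\ell(N),\tau_\ell(\sqrt{2\ell})\}\ge2^{-15}e^{-8}\,\tau_\ell(N),$$
and the first claim follows.

For the second claim, replace $p$ by a rational polynomial $p'$ of degree at most $M$ with $\|p'\|_1=\eta$ and $\|p'-p\|_1\le\delta/2$. The bridge graph can then be taken unweighted. Lemma A.3 still applies, and $(\ast)$ applies with $2|p'(\zeta_j)|\le\delta$. ∎

For Remark 4.1, take $M=\ell$ in this construction. A walk of length at most $M$ from a left hub to a right hub runs along a single bridge, and $a_M>0=b_M$.

### A.2 Proof of Theorem 4.2

The polynomial $T_m$ has degree $m$ and the parity of $m$. So there are real matrices $C_{m,w}$, zero unless $|w|\le m$ and $w\equiv m\pmod2$, such that
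$$T_m(H(\theta))=\sum_wC_{m,w}e^{iw\theta}.$$
Comparing coefficients in (1) and (2) gives
$$\hat\Phi(\ell,k)=\sum_m\Pr(|S_\ell|=m)\,C_{m,2k-\ell}.\tag{6}$$

**Lemma A.4 (Convex comparison).** *For every even convex $g:\mathbb R\to[0,\infty)$,*
$$\Big\|\sum_kg(2k-\ell)\,\hat\Phi(\ell,k)\Big\|\le\mathbb E\,g(S_\ell).$$

*Proof.* By (6), it suffices to show $\|\sum_wg(w)C_{m,w}\|\le g(m)$ for each $m$. On the integers of $[-m,m]$, the function $g$ is a nonnegative combination of $1$ and the functions $(|w|-a)_+$ for $a=0,\dots,m-1$. So we need only treat these functions. For $g=1$, the sum is $T_m(H(0))$, which has norm at most $1$.

For $g(w)=(|w|-a)_+$, put
$$\nu_j=\frac1{2m}\Big|\sum_{t=1}^{m-a}e^{i\pi jt/m}\Big|^2\ge0,\qquad0\le j<2m.$$
By orthogonality of characters, $\sum_j\nu_je^{i\pi j(w-m)/m}$ counts the pairs $t,t'\in\{1,\dots,m-a\}$ with $t-t'\equiv m-w\pmod{2m}$. For $|w|\le m$, this count is
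$$\big(m-a-(m-|w|)\big)_+=g(w).$$
Taking $w=m$ shows that $\sum_j\nu_j=g(m)$. Therefore
$$\sum_wg(w)C_{m,w}=\sum_j(-1)^j\nu_j\,T_m(H(\pi j/m))$$
has norm at most $g(m)$. ∎

**Lemma A.5 (Tail of the profile).** *For every integer $N\ge1$,*
$$\Big\|\sum_{k:\,|2k-\ell|\ge N}\hat\Phi(\ell,k)\Big\|\le e\,\tau_\ell(N).$$

*Proof.* We may assume $N\le\ell$. Put $X=(S_\ell+\ell)/2$, $G(j)=\Pr(X\ge j)$ and $x=\lceil(\ell+N)/2\rceil$, so that $\tau_\ell(N)=2G(x)$. The sequence $G$ is log-concave, being the tail sum of a log-concave sequence. With $r=G(x)/G(x-1)\in(0,1)$, we therefore have $G(j)\le G(x)r^{j-x}$ for all integers $j$.

Let $t=\lfloor1/(1-r)\rfloor$, and define $g$ by
$$g(2k-\ell)=\frac{(k-x+t)_++(\ell-k-x+t)_+}{t},\qquad k\in\mathbb R.$$
This function is even, convex and nonnegative. It is at least $1$ when $k$ is an integer with $|2k-\ell|\ge N$. The matrices $\hat\Phi(\ell,k)$ are entrywise nonnegative, and the operator norm is monotone on such matrices. By Lemma A.4, the norm in question is at most
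$$\mathbb E\,g(S_\ell)=\frac2t\sum_{j>x-t}G(j)\le\frac{2G(x)}{t(1-r)r^{t-1}}.$$
The function $y\mapsto ty(1-y)^{t-1}$ increases on $[0,1/t]$, and $\frac1{t+1}<1-r\le\frac1t$. The denominator is thus at least $(t/(t+1))^t\ge1/e$. ∎

*Proof of Theorem 4.2.* **(a)** Put $N=N(\vec q)$. The function $e^{im\theta}[T_m(H(\theta))]_{u,v}$ is a real polynomial of degree at most $m$ in $e^{2i\theta}$. The PE gives its values at the $\zeta_j$, and conjugation gives its values on all of $Z(\vec q)$. For $m<N$, interpolation therefore recovers every $[C_{m,w}]_{u,v}$. The decoder outputs the part of (6) with $m<N$.

The errors $\hat\Phi(\ell,k)-\Psi(\ell,k)$ are the Fourier coefficients of
$$\Gamma(\theta)=\sum_{m\ge N}\Pr(|S_\ell|=m)\,T_m(H(\theta)),$$
and $\|\Gamma(\theta)\|\le\tau_\ell(N)$. By Parseval's identity, the sum of squared errors in row $u$ is
$$\frac1{2\pi}\int_0^{2\pi}\|\mathbf e_u^\top\Gamma(\theta)\|^2\,d\theta\le\tau_\ell(N)^2.$$

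**(b)** For the potentials in (3), $Z(\vec q)$ consists of the $2Q$ roots of $\zeta^{2Q}=-1$. So $\frac1Q\sum_j\operatorname{Re}\zeta_j^{\,m}$ equals $(-1)^t$ if $m=2Qt$ for an integer $t$, and vanishes for all other integers $m$. By (1), for $k$ in the window $|2k-\ell|<2Q$,
$$\Psi(\ell,k)=\sum_{t\in\mathbb Z}(-1)^t\,\hat\Phi(\ell,k+2Qt),$$
where terms with index outside $[0,\ell]$ are zero.

The indices in the window are distinct modulo $2Q$. An index outside the window thus contributes to the error once because its own output is zero, and at most once more through the displayed sum. Hence, entrywise,
$$0\le E\le2\sum_{k:\,|2k-\ell|\ge2Q}\hat\Phi(\ell,k).$$
Now apply Lemma A.5 and Hoeffding's bound $\tau_\ell(x)\le2e^{-x^2/(2\ell)}$.

**(c)** A perturbation of norm at most $\delta$ changes each $[(I-L_{q_j})^\ell]_{u,v}$ by at most $\sigma=(1+\delta)^\ell-1$. Inside the window, the output therefore changes by
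$$\frac1{2Q}\sum_{z\in Z(\vec q)}y_zz^{-k},\qquad|y_z|\le\sigma.$$
The window lies in a set of $2Q$ consecutive integers. On this set, the vectors $(z^{-k})_k$ are orthogonal with squared norm $2Q$. So the change has $\ell_2$ norm at most $\sigma$, and $\ell_1$ norm at most $\sqrt{2Q}\,\sigma$. ∎

### A.3 Proof of Corollary 4.3

The two-sided bound combines Theorems 4.1 and 4.2(b). Item 1 follows because $\tau_\ell(2Q)=0$ exactly when $2Q>\ell$.

For $0<\varepsilon<1$, Theorem 4.2(b) gives
$$Q^*(L,\varepsilon)\le\min\Big\{\lfloor L/2\rfloor+1,\ \Big\lceil\sqrt{(L/2)\ln(4e/\varepsilon)}\Big\rceil\Big\}.$$
This proves the upper bounds in items 2 and 3. For the lower bounds, write $Q=Q^*(L,\varepsilon)$. Theorem 4.1 gives $c\,\tau_L(2Q)\le\varepsilon$.

For item 2, take $\varepsilon_0=(2^{-15}c)^2$. Either $Q>L/2$, or Lemma A.1 gives $e^{-16Q^2/L}\le2^{15}\varepsilon/c\le\sqrt\varepsilon$. In the second case, $Q\ge\sqrt{L\ln(1/\varepsilon)/32}$.

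For item 3, we use the moderate deviation estimate $\ln\tau_L(x)=-(1+o(1))x^2/(2L)$, valid when $x/\sqrt L\to\infty$ and $x/L\to0$ (Dembo and Zeitouni, 1998, Theorem 3.7.1). Suppose that $Q\le\alpha\sqrt{(L/2)\ln(1/\varepsilon)}$ along a subsequence, for a fixed $\alpha\in(0,1)$. Then
$$\varepsilon\ge c\,\tau_L\big(\alpha\sqrt{2L\ln(1/\varepsilon)}\big)=\varepsilon^{\alpha^2+o(1)},$$
which is impossible as $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 4.4

The PE determines
$$e^{2\pi iq_j\ell}[A_{q_j}^\ell]_{u,v}=\sum_k\Phi_{u,v}(\ell,k)\,\zeta_j^k.$$
If two pairs in unweighted graphs share a PE, the difference of their length-$\ell$ profiles is thus an integer polynomial of degree at most $\ell$ that vanishes at every $\zeta_j$. This proves sufficiency.

Conversely, suppose that a nonzero integer polynomial of degree at most $L$ vanishes at every $\zeta_j$. Rescale it to a rational polynomial $p$ with $\|p\|_1=1$. Form an unweighted bridge graph with $M=L$, $h=1$, $a_k=(p_k)_+$ and $b_k=(-p_k)_+$.

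At each potential, the unitary of Lemma A.2 commutes with $H(2\pi q_j)$ and with $D$. It therefore commutes with $A_{q_j}=D^{1/2}H(2\pi q_j)D^{1/2}$. As in $(\ast)$, the pairs $(u,v)$ and $(u,v^*)$ share a PE. A length-$L$ walk from $u$ to a right hub runs along a single bridge, so
$$\Phi_{u,v}(L,k)-\Phi_{u,v^*}(L,k)=s\,p_k,$$
which is nonzero for some $k$. This proves necessity.

Finally, $q=1/(2r)$ with $r$ prime gives $\zeta_1=e^{2\pi i/r}$, whose degree over $\mathbb Q$ is $r-1>L$. The choice $q=1/(4\pi)$ gives $\zeta_1=e^{i}$, which is transcendental by Lindemann's theorem. ∎
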